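# Semi-Blind Estimation of Doubly Sparse Time-Varying Channels: Logarithmically Many Pilots below Delay Sparsity Exponent 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benzine, Bemani, Ksairi and Slock ranked waveforms by the pilot and guard overhead needed to estimate a random doubly sparse channel. In their regime there are $K$ delay taps, of which about $K^{\kappa_{\rm d}}$ are active, each with about $K^{\kappa_{\rm D}}$ Doppler bins, and a frame has order $K^2$ samples. Their smallest overhead, that of affine frequency division multiplexing (AFDM), is at least of order $K$. They expected the ranking to persist when the receiver also exploits the data.

We prove that single-carrier QPSK, without guard or prefix, then needs only $\Theta(\log K)$ unit-power pilots. This holds as $K\to\infty$ at a fixed noise level, for integer delays and on-grid or off-grid Doppler shifts, when $0<\kappa_{\rm d}<3/4$ and $0<\kappa_{\rm D}\le1$. If all taps share one Doppler support, we also assume $\kappa_{\rm D}>3\kappa_{\rm d}-2$. The receiver runs in polynomial time and its error decays as a power of $K$. For every $0<\kappa_{\rm d}<1$, $K^{\kappa_{\rm d}+\epsilon}$ pilots suffice.

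## I. Introduction

A channel that is sparse in delay and Doppler has few unknowns, but the pilots used to estimate it must be shielded from the data. Benzine et al. [1], [2] counted the resulting overhead. Up to logarithms, their counts are $K^{1+\kappa_{\rm D}}$ for single-carrier modulation (SCM) and OFDM, $K^2$ for OTFS, and $K^{\max(1,\kappa_{\rm d}+\kappa_{\rm D})}$ for AFDM. The last exponent includes the chirp-rate factor in their guard length. In a footnote to [1, Sec. III-C], they state the belief that this comparison survives under joint channel estimation and data detection. This raises two questions: how small can the overhead be once the data samples are used, and does AFDM keep its polynomial advantage?

Message-passing receivers that use the data have been developed for AFDM [3], recently without guards [4]. Decoded frames can serve as pilots for later ones after an initial pilot frame [5]. Spread pilots avoid guards by spending transmit energy [6]. Blind and semi-blind estimation has a long history [7], [8], including algorithms for sparse channels [9], [10] and the detection of active taps from received correlations [11]. To our knowledge, no earlier guarantee covers a single frame, one antenna, polynomially many fading taps and only logarithmically many pilots.

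Our receiver borrows several known devices. It starts with the intersection step of Jaganathan, Oymak and Hassibi [12], and it reconstructs the delay support from its ends, as turnpike algorithms do [13]. It tracks the phase with a fourth-power estimator [14]. The difficulty is that for $\kappa_{\rm d}>1/2$, many pairs of taps share each lag, and the correlation due to one pair is below the noise within a coherence time.

### Contributions

1. For $\kappa_{\rm d}<3/4$, under the conditions in the abstract, SCM with $O(\log K)$ pilots allows consistent estimation in polynomial time (Theorem 1). No waveform can therefore save more than $O(\log K)$ symbols over SCM in this range.
2. For every $0<\kappa_{\rm d}<1$, $K^{\kappa_{\rm d}+\epsilon}$ pilots suffice (Theorem 2). This is polynomially below every overhead in [1].
3. Every receiver for SCM with QPSK symbols needs at least $(1-\kappa_{\rm d}-o(1))\log_4K$ pilots (Theorem 3).
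4. For noisy on-grid channels with $\kappa_{\rm D}=1$ and $\kappa_{\rm d}\ge1/3$, our error exponent cannot be improved even by making the whole frame a pilot (Theorem 4).

### Outlines

Section II gives the model, Section III the receiver and its guarantees, and Section IV the lower bounds. The longer proofs are in the appendices.

### Notations

$[a..b]$ is the set of integers between $a$ and $b$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The map $\mathrm{off}(\cdot)$ sets the diagonal of a matrix to zero, and $\chi_\tau(z)=z\min(1,\tau/|z|)$. The letter $C$ denotes constants independent of $K$. "W.h.p." means with probability tending to one as $K\to\infty$.

## II. System Model: Doubly Sparse Time-Varying Channels

The receiver observes
$$y_n=\sum_{l=0}^{K-1}h_l(n)\,x_{n-l}+\sigma z_n,\qquad n\in[0..N-1],\tag{1}$$
where the $z_n$ are i.i.d. $\mathcal{CN}(0,1)$ and $\sigma\ge0$ is fixed. The symbols $x_n$, $n\in\mathbb Z$, are i.i.d. uniform on $\{\pm1,\pm\imath\}$. Of these, $N_{\rm p}$ symbols in the frame are pilots, whose positions and values the receiver knows. There is no other overhead.

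As in [1, Remark 1], $N=\Theta(K^2)$ and the maximum Doppler index is $Q=\Theta(K)$. Fix $0<\kappa_{\rm d}<1$ and $0<\kappa_{\rm D}\le1$, and put
$$s=K^{\kappa_{\rm d}},\qquad p=s/K,\qquad s_{\rm D}=\lceil(2Q+1)^{\kappa_{\rm D}}\rceil .$$

**Definition 1** (Double sparsity, after [1]). The taps are $h_l(n)=s^{-1/2}I_lf_l(n)$, where
$$f_l(n)=\frac1{\sqrt{s_{\rm D}N_{\rm D}}}\sum_{q=-Q}^{Q}I_q^{(l)}\sum_{i=1}^{N_{\rm D}}\alpha_{l,q,i}\,e^{\imath2\pi n(q+\nu_{l,q,i})/N}.$$
The $I_l$ are i.i.d. $\mathrm{Bernoulli}(p)$ and the $\alpha_{l,q,i}$ are i.i.d. $\mathcal{CN}(0,1)$. The fractional parts $\nu_{l,q,i}\in[-\frac12,\frac12]$ are either common to all taps or i.i.d. across taps, with an otherwise arbitrary law. The Doppler indicators $I_q^{(l)}$ follow one of three models.

- *Type-1:* they are i.i.d. $\mathrm{Bernoulli}(s_{\rm D}/(2Q+1))$ in $q$ and do not depend on $l$.
- *Type-2:* they are i.i.d. with that law in both $q$ and $l$.
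- *Type-3:* independently for each $l$, they mark a uniformly placed cyclic interval of $s_{\rm D}$ bins.

These four families, the symbols and the noise are mutually independent. The channel is *on-grid* if $N_{\rm D}=1$ and all fractional parts vanish.

Let $\mathcal A=\{l:I_l=1\}$, and set $I_l=0$ outside $[0..K-1]$. The channel has mean power one. We measure the error by
$$\mathrm{err}=\|\hat h-h\|^2=\frac1N\sum_{n=0}^{N-1}\sum_l|\hat h_l(n)-h_l(n)|^2 .$$
The receiver knows $K,N,\kappa_{\rm d},\kappa_{\rm D},\sigma$ and the type. It knows neither the supports nor the fractional parts.

## III. Semi-Blind Estimation of Doubly Sparse Channels

### A. The receiver

Fix a small $\epsilon>0$ and let $T=\lfloor K^{1-\epsilon}\rfloor$, slightly less than a coherence time. Choose real weights $(w_j)_{|j|\le T}$ with
$$|w_j|\le C/T,\qquad\sum_jw_j=1,\qquad\sum_jj^kw_j=0\quad(1\le k<k_0),\qquad k_0=\lceil10/\epsilon\rceil.\tag{2}$$
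One can take $w_j=P(j/T)/T$ with $P$ a polynomial of degree less than $k_0$. Its coefficients stay bounded, since the matrix of their linear system tends to the Gram matrix of the monomials on $[-1,1]$.

Let $\langle\cdot\rangle$ denote the average over $n\in\mathcal N=[3K..N-3K]$. Define the *lag energies*
$$\hat E(u)=s^2\big\langle|\zeta_u(n)|^2\big\rangle,\qquad\zeta_u(n)=\sum_jw_j\,y_{n+j+u}\,\bar y_{n+j},\qquad u\in[1..2K].$$
They count the pairs of active taps at distance $u$, on top of a large but slowly varying background. We remove that background with
$$\nabla F(v)=F(v)-\min_{1\le j\le4}F(v+j).$$

Fix $\eta>0$ with $5\eta<1-\kappa_{\rm d}$ and $\eta<\kappa_{\rm d}$. For Type-1, also require $3\eta<\kappa_{\rm D}-3\kappa_{\rm d}+2$. Put $u_0=\lceil K^\eta/p\rceil=o(K)$. These two parameters are used only in Step 1.

**Algorithm 1.**

*Step 1: delay support up to shift and reflection, without pilots.*

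(a) Let $\mathcal V=\{v\in[K-4u_0..K-1]:\nabla\hat E(v)>\frac12\}$, and let $D>D-\Delta$ be its two largest elements. Declare $v\in[D-u_0..D]$ active if and only if both $v$ and $v-\Delta$ lie in $\mathcal V$. Set $u=u_0$.

(b) The set $\mathcal K$ of active positions within distance $u$ of one end of $[0..D]$ is now known. Measure positions from that end and put
$$S(v)=\frac1{|\mathcal K|}\sum_{a\in\mathcal K}\hat E(v-a).$$
For $\max(D/2,D-K^\eta u)\le v\le D$, declare $v$ active if and only if $\nabla S(v)>\frac12$. Switch to the other end and replace $u$ by $\min(K^\eta u,K/10)$.

Perform (b) $\lceil1/\eta\rceil+2$ times. The last two rounds cover both halves of $[0..D]$ and give a set $\mathcal A^\circ$.

*Step 2: gains up to a fourth root of unity, without pilots.* For each $\mathcal A'\in\{\mathcal A^\circ,D-\mathcal A^\circ\}$, put $\mathbf y'_m=(y_{m+a})_{a\in\mathcal A'}$. For $n\in\mathcal N$, let $\mathbf v$ be a top eigenvector of
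$$\mathrm{off}\Big(\sum_jw_j\,\mathbf y'_{n+j}\mathbf y_{n+j}'^{\rm H}\Big),$$
scaled so that $\|\mathbf v\|^2$ is the top eigenvalue. Compute
$$M(n)=\sum_jw_j\,\chi_{K^\epsilon}\big(\mathbf v^{\rm H}\mathbf y'_{n+j}\big)^4 .$$
Among the four vectors $(M(n)/|M(n)|)^{1/4}\mathbf v$, let $\hat{\mathbf g}(n)$ be the closest to $\hat{\mathbf g}(n-1)$. The first choice is arbitrary. If $M(n)=0$, take any unit vector.

*Step 3: selection by the pilots.* Cover all but $O(K)$ points of $\mathcal N$ by disjoint blocks $[n-T..n+T]\subset\mathcal N$. For each $\mathcal A'$, put $\hat x_m=\hat{\mathbf g}(n)^{\rm H}\mathbf y'_m/\|\hat{\mathbf g}(n)\|$ on the block centred at $n$, and $\hat x_m=0$ outside the blocks. Let
$$\lambda^2=\max\Big(1,\frac1N\sum_m|\hat x_m|^2\Big),\qquad c_0=(3+\sigma^2)^{-1/2}.$$
With $\mathcal P$ the set of pilot positions, choose $\mathcal A'$, $d\in[0..K-1]$ and $\omega\in\{\pm1,\pm\imath\}$ to maximize
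$$\frac1{|\mathcal P|}\sum_{m\in\mathcal P}\operatorname{Re}\big[\bar\omega\,\chi_{8/c_0}(\hat x_{m+d}/\lambda)\,\bar x_m\big].\tag{3}$$
Output the support $\mathcal A'+d$ and $\hat h_{a+d}(n+a)=\omega\hat g_a(n)$ for $a\in\mathcal A'$, $n\in\mathcal N$. All other values of $\hat h$ are zero.

The algorithm uses polynomially many arithmetic operations and eigenvector computations.

### B. Recovery guarantees

**Theorem 1** (Logarithmic overhead). *Let $0<\kappa_{\rm d}<3/4$ and $0<\kappa_{\rm D}\le1$. For Type-1, assume also $\kappa_{\rm D}>3\kappa_{\rm d}-2$. Place $N_{\rm p}=\lceil C_\sigma\log K\rceil$ pilots uniformly at random, where $C_\sigma$ depends only on $\sigma$. For every sufficiently small fixed $\epsilon>0$, w.h.p. Algorithm 1 finds $\mathcal A$ exactly and*
$$\mathrm{err}\le K^{11\epsilon}\Big(\frac sK+\frac1{s^2}\Big).\tag{4}$$

*Proof.* See Appendices B–D. ∎

**Theorem 2** (All delay sparsity exponents). *Let $0<\kappa_{\rm d}<1$ and $0<\kappa_{\rm D}\le1$, with any of the three types. For every sufficiently small fixed $\epsilon>0$, there are a random pattern of $O(K^{\kappa_{\rm d}+2\epsilon})$ pilots and a polynomial-time receiver that w.h.p. finds $\mathcal A$ and satisfies (4).*

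*Proof.* See Appendix E. ∎

By averaging, both theorems also hold for some fixed pilot positions and values.

**Remark 1** (Origin of the exponent 3/4). One pair of taps contributes about $1$ to a lag energy. The noise on that energy is about $s^2/K$ in one coherence time. Averaging over the $\Theta(K)$ coherence times of the frame lowers it to $s^2/K^{3/2}$, which vanishes when $\kappa_{\rm d}<3/4$. The number of unknown gains can then be almost $N^{7/8}$, while nearly all coherence times contain no pilot.

## IV. Lower Bounds and Comparison of Waveforms

**Theorem 3** (Number of pilots). *In the model of Section II, take any $N_{\rm p}$ pilot positions and QPSK values chosen independently of the channel, data and noise. Every receiver satisfies*
$$\mathbb P(\mathrm{err}\le1/4)\le2^{N_{\rm p}+1}\sqrt p+o(1).$$
*Hence success with non-vanishing probability requires $N_{\rm p}\ge(1-\kappa_{\rm d})\log_4K-O(1)$.*

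*Proof.* Fix the pilots and any randomness of the receiver, so that $\hat h$ is a function of $\mathbf y$. We may assume $2^{N_{\rm p}}\sqrt p<1/2$. Put $J=\lceil2^{N_{\rm p}}/\sqrt p\rceil\le K$.

Let $\mathbb P_0$ be the law under which all symbols are i.i.d. The true law is $\mathbb P_0$ conditioned on an event of probability $4^{-N_{\rm p}}$. The map $\Theta_d$ that replaces $h_l$ by $h_{(l+d)\bmod K}$ and $x_n$ by $x_{n-d}$ preserves $\mathbb P_0$. It leaves $\mathbf y$ unchanged if the first $d$ taps are inactive.

Let $\mathcal G$ be the event that the first $J$ taps are inactive and $\|h-\Theta_dh\|>1$ for $1\le d<J$. By Lemma 1(a), (d), (e) below, w.h.p. $\|h\|^2=1+o(1)$ and $h$ has inner product $o(1)$ with each of its nonzero delay shifts. So $\mathbb P(\mathcal G^c)\le Jp+o(1)$.

Let $\mathcal S=\mathcal G\cap\{\mathrm{err}\le1/4\}$. The events $\Theta_d\mathcal S$, $0\le d<J$, are disjoint. Otherwise one estimate would lie within $1/2$ of two channels that are more than $1$ apart. Thus $\mathbb P_0(\mathcal S)\le1/J$, and
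$$\mathbb P(\mathrm{err}\le1/4)\le4^{N_{\rm p}}/J+Jp+o(1).\qquad∎$$

The next bound is a standard Gaussian estimate, included to calibrate (4).

**Theorem 4** (Accuracy). *Let the channel be on-grid and $\sigma>0$. Replace the symbols in (1) by any known signal of total energy at most $2N$, independent of the gains and the noise. For every receiver, w.h.p. $\mathrm{err}\ge\sigma^2ss_{\rm D}/(20N)$.*

*Proof.* Reveal the supports. W.h.p. there are $k=(1+o(1))ss_{\rm D}$ unknown gains, each of variance $1/(ss_{\rm D})$. The on-grid exponentials are orthogonal, so $\mathrm{err}$ is at least the squared error on these gains.

The Gram matrix of the measurements has trace at most $2Nk$, so at least $k/2$ of its eigenvalues are at most $4N$. The Gaussian posterior therefore has $k/2$ orthogonal directions of variance at least $(ss_{\rm D}+4N/\sigma^2)^{-1}$. Among balls of a given radius, the one centred at the posterior mean has the largest probability. The law of large numbers and $ss_{\rm D}=o(N)$ give the claim. ∎

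For $\kappa_{\rm D}=1$ this bound has order $s/K$. It then matches (4) up to $K^{11\epsilon}$ whenever $\kappa_{\rm d}\ge1/3$.

**Remark 2** (Comparison). The first three rows below omit logarithms.

| Scheme | Overhead |
|---|---|
| OTFS, guarded pilot [1] | $K^2$ |
| SCM or OFDM, guarded pilots [1] | $K^{1+\kappa_{\rm D}}$ |
| AFDM, guarded pilots [1] | $K^{\max(1,\kappa_{\rm d}+\kappa_{\rm D})}$ |
| SCM, semi-blind, Theorem 2 | $O(K^{\kappa_{\rm d}+2\epsilon})$ |
| SCM, semi-blind, under the conditions of Theorem 1 | $\Theta(\log K)$ |

The comparison concerns consistent estimation at a fixed noise level. Guarded on-grid pilots have an error that vanishes with $\sigma$ at fixed $K$, and (4) does not give this. Our constants are large, and we make no claim about the frame sizes simulated in [1].

## V. Conclusions

Under the conditions of Theorem 1, the optimal overhead of single-carrier QPSK is $\Theta(\log K)$. The data reveal the channel up to polynomially many candidates, and the pilots only choose among them. The polynomial advantage of AFDM over SCM thus does not extend to receivers that use the data in this range. We do not know whether logarithmically many pilots suffice in polynomial time for all $\kappa_{\rm d}<1$.

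## Appendix A: Probabilistic Tools

We condition on the fractional parts. For Type-1 we also condition on the common Doppler support, whose size is $(1+o(1))s_{\rm D}$ w.h.p. The pairs $(I_l,f_l)$ are then independent. Each $f_l$ is stationary and circularly symmetric, and $\mathbb E|f_l(n)|^2=\varpi$, where $\varpi=1+o(1)$ does not depend on $l$. Put
$$\mu=1+Kp^2,\qquad G_l(n)=I_l|f_l(n+l)|^2,\qquad\theta=\begin{cases}1/s_{\rm D}&\text{for Type-1,}\\1/K&\text{otherwise.}\end{cases}$$
Note that $\mu/s=1/s+p$. We write $\mathbb E_h$ for expectation given the channel.

For deterministic $\Lambda$, write $Z\prec\Lambda$ or $Z=O_\prec(\Lambda)$ if $\|Z\|_{L^k}\le C_{k,\epsilon'}K^{\epsilon'}\Lambda$ for all $k\ge1$ and $\epsilon'>0$, uniformly in all indices. This relation is preserved by sums, products, conditional expectations and maxima of polynomially many variables. By Markov's inequality, polynomially many such bounds hold simultaneously w.h.p., up to a factor $K^{\epsilon'}$.

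We use four standard inequalities, often conditionally. Matrix dimensions are polynomial in $K$, and $k\ge2$.

- **(F1)** [15, Thm. A.1] For independent positive semidefinite $\mathbf Z_i$, including nonnegative scalars, the $L^k$ norm of $\|\sum\mathbf Z_i\|$ is at most $C_k\log K\,\big(\|\sum\mathbb E\mathbf Z_i\|+\big\|\max_i\|\mathbf Z_i\|\big\|_{L^k}\big)$.
- **(F2)** [16] For fixed $\mathbf B_i$ and independent random signs, the $L^k$ norm of $\|\sum\pm\mathbf B_i\|$ is at most $C_k\sqrt{\log K}\max\big(\|\sum\mathbf B_i\mathbf B_i^{\rm H}\|,\|\sum\mathbf B_i^{\rm H}\mathbf B_i\|\big)^{1/2}$.
- **(F3)** [17] A polynomial $Z$ of bounded degree in independent signs and Gaussians satisfies $\|Z\|_{L^k}\le C_k\|Z\|_{L^2}$. This covers QPSK symbols, which are linear in two signs.
- **(F4)** [18] Let $Z$ be a sum, over a set of tuples of $j\le3$ distinct indices, of products $Z^{(1)}_{l_1}\cdots Z^{(j)}_{l_j}$. Suppose the factors are centred and the vectors $(Z_l^{(i)})_i$ are independent across $l$. Then $\|Z\|_{L^k}\le C_k\big\|\big(\sum|Z^{(1)}_{l_1}\cdots Z^{(j)}_{l_j}|^2\big)^{1/2}\big\|_{L^k}$.

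Also, the supremum of a trigonometric polynomial of degree $O(K)$ is at most twice its maximum over a suitable grid of $O(K)$ points.

Write $\mathbf y=\tilde{\mathbf H}\mathbf X$, where $\mathbf X$ lists the symbols and the $z_n$, $\tilde{\mathbf H}=[\mathbf H,\sigma\mathbf I]$ and $H_{n,k}=h_{n-k}(n)$. Put $\mathbf R=\tilde{\mathbf H}\tilde{\mathbf H}^{\rm H}$ and $H^+_{n,k}=h_{n-k}(n+1)$.

**Lemma 1.**

(a) *For fixed $k\ge0$, $\sup_{0\le t\le N}|f_l^{(k)}(t)|\prec K^{-k}$.*

(b) *The autocorrelation $\rho_l$ of $f_l$ satisfies $N^{-1}\sum_{|j|<N}|\rho_l(j)|^2\le C\theta$.*

(c) *W.h.p., uniformly in $l\ne l'$, $\langle G_l\rangle=I_l(1+o(1))$ and $\langle G_lG_{l'}\rangle=I_lI_{l'}(1+o(1))$.*

(d) *Take a fixed family of at most $m$ pairs of distinct taps, in which each tap occurs $O(1)$ times. The number of pairs with both taps active is $O_\prec(1+mp^2)$.*

(e) *For fixed instants $n_l\in[0..N]$, $\sum_l|h_l(n_l)|^2=\varpi+O_\prec(s^{-1/2})$ and $\sup_\phi|\sum_lh_l(n_l)e^{\imath l\phi}|\prec1$.*

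(f) *$\|\mathbf H\|\prec1$, also after deleting any fixed set of taps, and $\|\mathbf H^+-\mathbf H\|\prec1/K$.*

*Proof.* The number of active bins of a tap, divided by $s_{\rm D}$, is $\varpi+O_\prec(s_{\rm D}^{-1/2})$. Given these bins, $f_l^{(k)}(t)$ is Gaussian with variance $O_\prec(K^{-2k})$. On a unit interval, bound it by one value plus the integral of $|f_l^{(k+1)}|$. This gives (a).

Write $\rho_l(j)=\int e^{\imath2\pi j\nu/N}d\pi_l(\nu)$. The measure $\pi_l$ has mass $\varpi$ and gives mass $O(\theta)$ to each unit interval. Majorizing by the Fejér kernel of order $2N$ bounds the sum in (b) by
$$C\iint\min(1,|\nu-\nu'|^{-2})\,d\pi_l(\nu)\,d\pi_l(\nu')\le C\theta.$$

Given the active bins, the same computation yields $O_\prec(1/s_{\rm D})$. Let $F(n)\prec1$ be a weight independent of $f_l$. Then $\langle F(n)|f_l(n+l)|^2\rangle$ has conditional variance $O_\prec(1/s_{\rm D})$, so by (F3) it equals $\varpi\langle F\rangle+O_\prec(s_{\rm D}^{-1/2})$. Taking $F=1$, and then $F(n)=|f_{l'}(n+l')|^2$, proves (c).

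For (d), split the family into $O(1)$ classes of disjoint pairs and use (F1). Part (e) follows from (F4) and (F1).

For (f), $\mathbf H$ is a sum of independent symmetric weighted shifts, one per tap. Both variance matrices in (F2) are diagonal, with entries $O_\prec(1)$. For $\mathbf H^+-\mathbf H$ these entries are $O_\prec(K^{-2})$. ∎

By (2), Taylor's formula and Lemma 1(a), smoothing with $w$ reproduces any product of boundedly many shifted $f_l$ and $\bar f_l$ up to $O_\prec(K^{-10})$. We call this the *reproducing property*.

## Appendix B: Recovery of the Delay Support

This appendix assumes the conditions of Theorem 1. Take $\epsilon$ so small that
$$\delta_0=K^{2\epsilon}\big(p+\sqrt K\,p^2\big)$$
is at most a negative power of $K$. This is possible because $\kappa_{\rm d}<3/4$. Define
$$\psi_{l,u}(n)=s\,h_{l+u}(n+u)\bar h_l(n),\qquad E_0(u)=\sum_l\langle G_lG_{l+u}\rangle,\qquad E_1(u)=\sum_{l\ne l'}\langle\psi_{l,u}\bar\psi_{l',u}\rangle.$$

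**Lemma 2.** *We have $\hat E(u)=E_0(u)+E_1(u)+b(u)+O_\prec(\delta_0)$, where $b(u+1)-b(u)\prec\delta_0$.*

*Proof.* *Mean.* The reproducing property gives
$$\mathbb E_h\zeta_u(n)=s^{-1}\sum_l\psi_{l,u}(n)+O_\prec(K^{-9}).$$
This is $O_\prec(\sqrt\mu/s)$ by (F4) and Lemma 1(d). We have $|\psi_{l,u}(n)|^2=G_l(n-l)G_{l+u}(n-l)$, and shifting the averaging window by $l$ costs $O_\prec(K/N)$ per active pair. Hence
$$s^2\langle|\mathbb E_h\zeta_u|^2\rangle=E_0(u)+E_1(u)+O_\prec(\mu/K).$$

*Variance.* Let $\mathbf R^{(m)}=[R_{m+j,m+j'}]_{|j|,|j'|\le T}$, and let $\circ$ denote the entrywise product. Since $\mathbb EX_k^2=0$ and $|x_k|=1$,
$$\operatorname{Var}_h\zeta_u(n)=\mathbf w^{\rm T}\big(\mathbf R^{(n+u)}\circ\overline{\mathbf R^{(n)}}\big)\mathbf w-\sum_k\Big|\sum_jw_jH_{n+j+u,k}\bar H_{n+j,k}\Big|^2.\tag{5}$$
Define $b(u)$ as $s^2$ times the average of the first term. The spectral norm is submultiplicative under $\circ$, so the variance is $O_\prec(1/T)$. Moreover, $\mathbf R^{(m+1)}-\mathbf R^{(m)}$ is a submatrix of $\mathbf H^+\mathbf H^{+\rm H}-\mathbf H\mathbf H^{\rm H}$. Lemma 1(f) therefore gives $b(u+1)-b(u)\prec s^2/(TK)\le C\delta_0$.

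In the second term of (5), only $O(K)$ values of $k$ contribute, and each inner sum is $O_\prec(\mu/(sT))$. After multiplication by $s^2$, this term is $O_\prec(K\mu^2/T^2)$. Finally, $K\mu^2/T^2\le CK^{2\epsilon}(1/K+Kp^4)\le C\delta_0$.

*Fluctuation.* By (F3), the conditional standard deviation of $s^2|\zeta_u(n)|^2$ is $O_\prec(s\sqrt{\mu/T}+s^2/T)$. Given the channel, terms with $|n-n'|>5K$ are independent. Averaging therefore gains a factor $O(K^{-1/2})$. A second use of (F3) gives
$$\hat E(u)-\mathbb E_h\hat E(u)\prec K^\epsilon\big(p\sqrt\mu+\sqrt Kp^2\big)\le C\delta_0.\qquad∎$$

**Lemma 3.** *Put $\Sigma_t(c)=(pt)^{-1}\sum_{a<t}I_a\hat E(c-a)$. W.h.p.,*
$$\Sigma_t(c)-\Sigma_t(c+1)=I_c-I_{c+1}+o(1)$$
*uniformly over all integers $u_0\le t\le K/8$ and $\max(K/3,K-2K^\eta t)\le c\le K+3$.*

*Proof.* Put $r=pt\ge K^\eta$, $t'=3K^\eta t$ and $\mu'=1+p^2t'$. For a lag $v=c-a$, every pair of taps $(l,l+v)$ has $l<t'$. Since $r\le s$ and $p^2s\theta=K^{3\kappa_{\rm d}-2}\theta=O(K^{-3\eta})$,
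$$\frac{\mu'}r\le4K^{-\eta},\qquad\frac{\mu'^2\theta}r\le\frac2r+18K^{2\eta}p^2s\theta=O(K^{-\eta}).\tag{6}$$
By Lemma 2, it suffices to treat $E_1$ and $E_0$.

*The terms $E_1$.* Fix $v$ and $l$, and condition on the taps $l$ and $l+v$. For $l'\notin\{l,l\pm v\}$, the conditional mean of $|\langle\psi_{l,v}\bar\psi_{l',v}\rangle|^2$ is at most
$$\frac{p^2\max_n|\psi_{l,v}(n)|^2}{|\mathcal N|^2}\sum_{n,n'}|\rho_{l'+v}(n-n')\rho_{l'}(n-n')|\prec p^2\theta,$$
by Cauchy–Schwarz and Lemma 1(b). These variables are $O_\prec(1)$, and they are conditionally independent within each parity class of $\lfloor l'/v\rfloor$. Thus (F1) gives
$$\sum_{l'\ne l}|\langle\psi_{l,v}\bar\psi_{l',v}\rangle|^2\prec1+\mu'\theta.\tag{7}$$

Now multiply each $f_l$ by an independent uniform fourth root of unity $\omega_l$, which preserves the law. In $\sum_aI_aE_1(c-a)$, the term $(a,l,l')$ acquires the monomial $\omega_{l+v}\omega_{l'}\bar\omega_l\bar\omega_{l'+v}$. No index cancels, so each monomial arises from $O(1)$ terms. Distinct monomials are orthonormal. By (F3), Lemma 1(d) and (7),
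$$\sum_{a<t}I_aE_1(c-a)\prec\sqrt{r\mu'(1+\mu'\theta)}.\tag{8}$$

*The terms $E_0$.* Fix $n$ and write $G_l=G_l(n)$. Separating the terms with $l=a$,
$$\sum_{a<t}I_a\sum_lG_lG_{l+c-a}=G_c\sum_{a<t}G_a+P_c,\qquad P_c=\sum_{(a,l,l')\in\mathcal T_c}I_aG_lG_{l'},$$
where
$$\mathcal T_c=\{(a,l,l'):0\le a<t,\ l\ge0,\ l\ne a,\ l'=l+c-a<K\}.$$
The first term equals $G_c(\varpi r+O_\prec(\sqrt r))$. The three indices of a triple are distinct because $c>2t$.

Expand $P_c$ in the centred variables $\tilde I_a=I_a-p$ and $\tilde G_l=G_l-\varpi p$. These are $O_\prec(1)$, with first and second absolute moments $O(p)$. Each index ranges over an interval of length at most $t'$.

- *Degree three.* By (F1), $\sum_a\tilde I_a^2\prec r$. Splitting into parity classes as above, $\sum_l\tilde G_l^2\tilde G_{l+v}^2\prec\mu'$. By (F4), this part is $O_\prec(\sqrt{r\mu'})$.
- *Degree two.* Any two indices determine the triple. By (F4) and (F1), this part is $O_\prec(p\cdot pt')=O_\prec(\mu')$.
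- *Degree at most one.* Here we bound only the difference between $c$ and $c+1$. The number of triples with a prescribed value of $a$, of $l$ or of $l'$ changes by at most one. The exceptions are $l'\in\{c,c+1\}$, where it changes by at most $t$. The difference is therefore $O_\prec(p^3t'+p^2t)=O_\prec(\mu')$.

So $P_c-P_{c+1}\prec\sqrt{r\mu'}$. Averaging over $n$ and using (6) and (8),
$$\Sigma_t(c)-\Sigma_t(c+1)=\varpi\big(\langle G_c\rangle-\langle G_{c+1}\rangle\big)+O_\prec(K^{-\eta/2}+\delta_0).$$
Lemma 1(c) completes the proof. ∎

**Lemma 4.** *Let $a_0=\min\mathcal A$ and $b_0=\max\mathcal A$. W.h.p., $\mathcal A^\circ$ equals $\mathcal A-a_0$ or $b_0-\mathcal A$.*

*Proof.* W.h.p. the following three properties hold.

1. Each of $[0,u_0/2)$ and $[K-u_0/2,K)$ contains at least two active taps.
2. No four consecutive taps are active. Indeed, $Kp^4\to0$.
3. Distinct active taps $l_1,\dots,l_k$ in $[0,4u_0)\cup[K-4u_0,K)$ satisfy no relation $\sum n_il_i\in\{0,\pm1\}$ with nonzero integers $n_i$ and $1\le\sum|n_i|\le6$. Indeed, the expected number of such relations is $O(\sum_{k\le6}u_0^{k-1}p^k)=O(pK^{5\eta})=o(1)$.

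By property 3, each difference $v\ge K-4u_0$ of two active taps comes from one pair only, and $v+1$ is then not a difference. In this range $E_1$ vanishes, and $E_0$ is the indicator of $\mathcal A-\mathcal A$ up to $o(1)$. By Lemma 2, $\mathcal V$ is exactly the set of these differences. In particular, $D=b_0-a_0\ge K-u_0$.

Reflecting if necessary, assume $\Delta=a_1-a_0$, where $a_1$ is the second active tap. Let $v\in[D-u_0..D]$. If $v+a_0\in\mathcal A$, then $v$ and $v-\Delta$ lie in $\mathcal V$. Conversely, suppose $v=b-a$ and $v-\Delta=b'-a'$ with active taps $a,b,a',b'$. Then
$$b-b'+a'-a+a_0-a_1=0.$$
By property 3 the terms must cancel formally, which forces $a=a_0$. So Step 1(a) is correct.

Now suppose a round of Step 1(b) starts with a correct $\mathcal K$ at the left end of $\mathcal A$. Then $\mathcal K+a_0=\mathcal A\cap[0,t)$ with $t=\lfloor a_0+u\rfloor+1$. W.h.p. $|\mathcal K|=(1+o(1))pt$ uniformly in $t\ge u_0$. The position $c=a_0+v$ and its next three neighbours lie in the range of Lemma 3. That lemma is uniform in $t$ and $c$, so it applies to these random values and gives
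$$\nabla S(v)=I_c-\min_{1\le j\le4}I_{c+j}+o(1)=I_c+o(1).$$

The mirror image of Lemma 3 handles the right end. It has the same proof, since $E_0$ is unchanged by reversing the order of the $G_l$, and the bounds on $E_1$ and $b$ involve the same lags. Induction on the rounds proves the lemma. ∎

## Appendix C: Recovery of the Gains

Here $0<\kappa_{\rm d}<1$ is arbitrary, as is the type. Put $\delta=K^\epsilon\sqrt p+1/s$, and take $\epsilon$ so small that $K^{4\epsilon}\delta\to0$. For $n\in[2K..N-3K]$ and $|m-n|\le T$, define
$$\mathbf y_m=(y_{m+a})_{a\in\mathcal A},\qquad\mathbf g(m)=(h_a(m+a))_{a\in\mathcal A},\qquad\mathbf U=[\mathbf y_{n-T},\dots,\mathbf y_{n+T}].$$

**Lemma 5.**

(a) *$\|\mathbf U\|\prec\sqrt K$.*

(b) *For any fixed real diagonal $\mathbf W$ with $\|\mathbf W\|\le C/T$, $\|\mathbf U\mathbf W\mathbf U^{\rm H}-\mathbb E_h\mathbf U\mathbf W\mathbf U^{\rm H}\|\prec K^\epsilon\sqrt p$.*

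(c) *$\|\mathrm{off}(\mathbb E_h\mathbf y_m\mathbf y_m^{\rm H})-\mathbf g(m)\mathbf g(m)^{\rm H}\|\prec\sqrt p+1/s$.*

*Proof.* Since $\|\mathbf R\|\prec1$, (F3) gives, for fixed coefficients $\mathbf c$,
$$\sum_mc_my_m\prec\|\mathbf c\|.\tag{9}$$

(a) The matrix $\mathbf U$ is part of a Hankel matrix built from $O(K)$ consecutive samples. Its norm is at most the supremum of their Fourier transform, to which (9) applies.

(b) The matrix $\mathbf U(\mathbf X)=\sum_kX_k\mathbf V_k$ is linear in $\mathbf X$, with $[\mathbf V_k]_{a,j}=\tilde H_{n+j+a,k}$. Let $\mathbf X'$ be an independent copy of $\mathbf X$. By Jensen's inequality, it suffices to bound the difference between the values of $\mathbf U\mathbf W\mathbf U^{\rm H}$ at $\mathbf X$ and at $\mathbf X'$. That difference is the Hermitian part of
$$\sum_k\overline{(X_k-X'_k)}\,\mathbf B\mathbf V_k^{\rm H},\qquad\mathbf B=\mathbf U(\mathbf X+\mathbf X')\mathbf W.$$
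Swapping $X_k$ and $X'_k$ changes the sign of one term and fixes $\mathbf B$. So (F2) applies, and $\max_k|X_k-X_k'|\prec1$. It remains to bound the two variance matrices.

The matrix $\sum_k\mathbf V_k^{\rm H}\mathbf V_k$ is a sum of $|\mathcal A|$ principal submatrices of $\bar{\mathbf R}$. By (a),
$$\Big\|\sum_k\mathbf B\mathbf V_k^{\rm H}\mathbf V_k\mathbf B^{\rm H}\Big\|\prec sK/T^2\le CK^{2\epsilon}p.$$

For a vector $\boldsymbol\beta$, we have $\sum_k\mathbf V_k\boldsymbol\beta\boldsymbol\beta^{\rm H}\mathbf V_k^{\rm H}=\mathbf C\mathbf R\mathbf C^{\rm H}$, where $\mathbf C$ consists of rows of the Toeplitz matrix of $\boldsymbol\beta$. Its norm is at most $\|\mathbf R\|\sup_\phi|\sum_j\beta_je^{\imath j\phi}|^2$. By (9), this is $O_\prec(1/T)$ for each column $\boldsymbol\beta$ of $\mathbf B^{\rm H}$. Summing over the $|\mathcal A|$ columns,
$$\Big\|\sum_k\mathbf V_k\mathbf B^{\rm H}\mathbf B\mathbf V_k^{\rm H}\Big\|\prec s/T\le CK^\epsilon p.$$

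(c) Extend the matrix by zeros to size $K\times K$. For $a\ne b$, its entry is
$$I_aI_b\sum_kh_{a+k}(m+a)\bar h_{b+k}(m+b).$$
The terms with $k=0$ give $\mathbf g\mathbf g^{\rm H}$, apart from a diagonal of norm $O_\prec(1/s)$.

A term with $k=b-a$ is $O_\prec(1/s)$ and vanishes unless $a$, $b$ and $2b-a$ are active. By Lemma 1(d), each row and each column has $O_\prec(\mu)$ nonzero terms of this kind. They form a matrix of norm $O_\prec(\mu/s)$. The same holds for $k=a-b$.

In the remaining terms, $a,b,a+k,b+k$ are distinct. Colour the taps independently and uniformly with four colours. These terms sum to $4^4$ times the average, over colourings, of $\mathbf P_1\mathbf F\mathbf P_2$. Here $\mathbf P_i$ is the coordinate projection on the active taps of colour $i$, and
$$F_{ab}=[\mathbf H_3\mathbf H_4^{\rm H}]_{m+a,m+b},$$
where $\mathbf H_i$ keeps only the taps of colour $i$.

For a fixed colouring, $\mathbf P_1$, $\mathbf P_2$ and $\mathbf F$ are independent. Lemma 1 gives $\|\mathbf F\|\prec1$ and $F_{ab}\prec\mu/s$. Applying (F1) to $\mathbf P_1$ shows that each column of $\mathbf P_1\mathbf F$ has squared norm $O_\prec(p+\mu^2/s^2)$. Applying (F1) to $\mathbf P_2$ and the outer products of these columns gives
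$$\|\mathbf P_1\mathbf F\mathbf P_2\|^2\prec p+\mu^2/s^2.$$
Averaging over colourings finishes the proof. ∎

**Lemma 6.** *Run Step 2 with $\mathcal A'=\mathcal A-d$, where $d\in\{0,a_0\}$. W.h.p. there is a fourth root of unity $\omega_0$ such that*
$$\max_{n\in\mathcal N}\|\omega_0\hat{\mathbf g}(n)-\mathbf g(n-d)\|\le CK^{4\epsilon}\delta.$$

*Proof.* We have $\mathbf y'_m=\mathbf y_{m-d}$, and all bounds below are uniform over $n\in[2K..N-3K]$. So we may take $d=0$. Write $\mathbf g=\mathbf g(n)$, whose norm is $1+o(1)$ by Lemma 1(e).

By Lemma 5 and the reproducing property, the matrix in Step 2 is within $O_\prec(\delta)$ of $\mathbf g\mathbf g^{\rm H}$. Eigenvector perturbation gives, w.h.p., a phase $\phi$ with
$$\|\mathbf v-e^{\imath\phi}\mathbf g\|\le K^{\epsilon/4}\delta.\tag{10}$$

Put $\xi_j=\mathbf g^{\rm H}\mathbf y_{n+j}$. Then $\boldsymbol\xi=\boldsymbol\Gamma\mathbf X$, where $\boldsymbol\Gamma$ is a Toeplitz matrix built from $\bar{\mathbf g}$, multiplied by $\tilde{\mathbf H}$. Lemma 1(e), (f) give $\|\boldsymbol\Gamma\|\prec1$, and hence $\xi_j\prec1$.

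The coefficient of $x_{n+j-k}$ in $\xi_j$ is
$$\gamma_{j,k}=\sum_a\bar g_a\,h_{a+k}(n+j+a).$$
Since $\mathbb Ex=\mathbb Ex^2=\mathbb Ex^3=0$, $x^4=1$ and the noise is circular, $\mathbb E_h\xi_j^4=\sum_k\gamma_{j,k}^4$. Here $\gamma_{j,0}=\mathbf g^{\rm H}\mathbf g(n+j)$. For $k\ne0$ we have $\gamma_{j,k}\prec\mu/s$, and $\sum_k|\gamma_{j,k}|^2\le\|\boldsymbol\Gamma\|^2$. Applying (2) to $j\mapsto\gamma_{j,0}^4$,
$$\mathbb E_h\sum_jw_j\xi_j^4=\|\mathbf g\|^8+O_\prec(\mu^2/s^2).$$

Replacing $X_k$ by an independent copy $X'_k$ changes $\sum_jw_j\xi_j^4$ by
$$\sum_{i=1}^4\binom4i(X'_k-X_k)^i\sum_jw_j\xi_j^{4-i}\Gamma_{jk}^i.$$
The $i$-th entrywise power of $\boldsymbol\Gamma$ has norm at most $\|\boldsymbol\Gamma\|^i$. So the squared moduli of these changes sum to $O_\prec(1/T)$. The Efron–Stein inequality and (F3) now give
$$\sum_jw_j\xi_j^4=\|\mathbf g\|^8+O_\prec(\delta).$$

W.h.p. every $|\xi_j|\le K^\epsilon$. The map $\chi_{K^\epsilon}$ commutes with rotations, and its fourth power is $4K^{3\epsilon}$-Lipschitz. By (10) and Lemma 5(a), w.h.p.
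$$\Big|M(n)-e^{-4\imath\phi}\sum_jw_j\xi_j^4\Big|\le4K^{3\epsilon}\|\mathbf w\|\,\|\mathbf U\|\,\|\mathbf v-e^{\imath\phi}\mathbf g\|\le K^{4\epsilon}\delta.$$

The four vectors of Step 2 are therefore within $CK^{4\epsilon}\delta$ of $\pm\mathbf g$ and $\pm\imath\mathbf g$. These four targets are at distance at least $\sqrt2-o(1)$ from one another, whereas $\|\mathbf g(n)-\mathbf g(n-1)\|\prec1/K$. Choosing the closest vector thus keeps the same root of unity throughout the frame. ∎

## Appendix D: Proof of Theorem 1

By Lemmas 4 and 6, w.h.p. the at most $8K$ candidates of Step 3 include the *true candidate* $(\mathcal A-a_0,a_0,\omega_0)$. Its support is $\mathcal A$. Its error is at most $CK^{8\epsilon}\delta^2$, plus $O_\prec(K/N)$ from the edges of the frame. So it satisfies (4), and we need only show that it is selected.

First consider the score (3) without clipping, averaged over the whole frame in place of $\mathcal P$. Uniformly over $a,d\in[0..K-1]$ and the block centres $n$,
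$$\frac1{2T+1}\sum_{|m-n|\le T}y_{m+a}\bar x_{m-d}=h_{a+d}(n+a)+O_\prec\Big(\frac1{\sqrt T}+\frac T{K\sqrt s}\Big).\tag{11}$$
Indeed, the left side is a quadratic form in $\mathbf X$. Its conditional mean is the block average of $h_{a+d}(m+a)$, and its conditional variance is at most $\|\mathbf R\|/(2T+1)$. Over $a\in\mathcal A'$, the errors in (11) form a vector of norm $o(1)$ w.h.p.

By Lemma 1(d), every nonzero translate and every reflection of $\mathcal A$ meets $\mathcal A$ in $O_\prec(\mu)$ points. So unless $(\mathcal A',d)=(\mathcal A-a_0,a_0)$, the main terms in (11) also form a vector of norm $o(1)$. On each block, $\hat x_m$ is the inner product of $\mathbf y'_m$ with a single unit vector. The score is therefore $o(1)$, whatever Step 2 has produced.

For the true pair, the main terms form the vector $\mathbf g(n-a_0)$. By Lemma 6, the score is $(\operatorname{Re}(\bar\omega\omega_0)+o(1))/\lambda$. The diagonal entries of $\mathbf R$ are $1+\sigma^2+o(1)$. Lemma 5(b), (c) with constant weights then give $\lambda^2\le2+\sigma^2+o(1)$.

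Thus the true candidate scores at least $c_0$, and every other candidate scores at most $o(1)$. Since $\hat x_m/\lambda$ has mean square at most one, clipping at $8/c_0$ changes each score by at most $c_0/8$.

Finally, the set $\mathcal P$ is independent of the symbols, the channel and the noise, and it was not used to form $\hat x$. Each score (3) is thus an average of a uniform sample of numbers in $[-8/c_0,8/c_0]$. By Hoeffding's inequality for sampling without replacement, it deviates from the frame average by more than $c_0/4$ with probability at most
$$2\exp(-N_{\rm p}c_0^4/2048).$$
Take $C_\sigma=4096/c_0^4$. By a union bound, w.h.p. the true candidate scores at least $5c_0/8$ and all others score at most $3c_0/8+o(1)$. ∎

## Appendix E: Proof of Theorem 2

In addition to the set $\mathcal P$ of Theorem 1, use $\lceil K^\epsilon\rceil$ bursts of $\ell=\lceil sK^\epsilon\rceil$ consecutive pilots. Their starting points are independent and uniform in $\mathcal N$. As in (11), uniformly in $l$ and $n$,
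$$\frac{\sqrt s}\ell\sum_{m=n}^{n+\ell-1}y_{m+l}\bar x_m=I_lf_l(n+l)+O_\prec\big(K^{-\epsilon/2}+pK^\epsilon\big).$$
Declare tap $l$ active if the left side has modulus above $1/2$ for some burst. For small $\epsilon$, w.h.p. no inactive tap is declared active.

By Lemma 1(a), (c), w.h.p. every active tap has $\langle G_l\rangle=1+o(1)$ and $\max_nG_l(n)\le K^{\epsilon/2}$. Hence $G_l\ge1/2$ on a fraction at least $K^{-\epsilon/2}/3$ of $\mathcal N$. All starting points miss this set with probability at most $\exp(-K^{\epsilon/2}/3)$. A union bound over the taps shows that $\mathcal A$ is found w.h.p.

Now run Step 2 with $\mathcal A'=\mathcal A$, and Step 3 with $d=0$. Appendices C and D used the restrictions of Theorem 1 only through Lemma 4, which is no longer needed. They give (4), and the number of pilots is $O(sK^{2\epsilon})$. ∎
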